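# How Well Can Neural Flows Approximate? Exact Errors and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural flows with separation or composition structure are universal approximators when their parameters are unrestricted. We determine their best uniform approximation error when the width equals the data dimension $D\ge2$ and the nonlinear part of the flow has a finite budget. The error is given by an exact formula involving only volumes of neighborhoods and preimages. It holds for every budget and for every uniform limit of orientation-preserving diffeomorphisms, with no smoothness or injectivity assumption. We deduce a Jackson inequality with the best possible constant, and an inverse theorem. For convolutional flows, we obtain two-sided bounds independent of the resolution. For plain Leaky ReLU networks, the formula is a lower bound at every depth and is attained in the continuous-depth limit.

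## 1. Introduction

Continuous-depth models describe a deep network as the flow of a controlled differential equation. Chen, He, and Tai [8] organize such models into two classes. The composition structure discretizes to residual networks. The separation structure, which originates in [19], discretizes to plain networks. They prove universal approximation for both, including convolutional versions. Their concluding section asks for explicit error bounds and rates, and for activations beyond the Leaky ReLU family.

For the separation structure, the qualitative theory is now well understood. Duan and Cai [11, 6] showed that affine fields and one coordinatewise nonlinearity approximate all orientation-preserving diffeomorphisms in dimension at least two. Cai and Tai [7] proved that a globally Lipschitz nonlinearity has this property exactly when its divergence is nonconstant, and extended the criterion to zero-padded convolutions. They leave open how large the controls must be for a given accuracy.

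The quantitative theory is less complete. Li, Lin, and Shen [14] estimate the approximation time in dimension one. Cheng, Li, Lin, and Shen [9] identify the time needed for arbitrarily accurate approximation with a geodesic distance, and compute it for ReLU flows on an interval. They distinguish this problem from the Jackson problem, in which the budget is fixed and the error is sought. In higher dimensions there are constructive upper bounds [16, 12] and bounds under Lipschitz constraints [10]. We know of no earlier exact expression for the best error of a neural flow model at a fixed budget in dimension $D\ge2$.

In this work, we give such an expression for both structures of [8]. For the flow $\dot z=W_tz+b_t+\alpha_t\psi(z)$ with $\int|\alpha_t|\,dt\le\tau$, the best uniform error for a target $F$ is
$$
E_\tau(F)=\inf\{\varepsilon>0:\ \Lambda_\varepsilon(F)\le e^{\kappa\tau}\}.
$$
Here $\kappa$ is the oscillation of $\operatorname{div}\psi$, and $\Lambda_\varepsilon(F)$ measures how unevenly $F$ distorts volume at scale $\varepsilon$. This answers the question of [7] for the control $\alpha_t$. It also gives
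$$
E_\tau(F)\le\omega_F\big(r_\Omega\,e^{-\kappa\tau/D}\big),
$$
where $\omega_F$ is the modulus of continuity and $r_\Omega$ is the radius of a ball with the same volume as the domain. Neither the exponent nor the constant can be improved. For coordinatewise activations, the exponent $\kappa/D$ is independent of the dimension.

The lower bound is a quantitative form of the volume obstruction in [6, 7]. Our main point is that it is attained at every accuracy, although the approximant must be a homeomorphism that is uniformly close to $F$. To show this, we turn volume inequalities into a transport plan, complete the plan across the boundary of $F(\Omega)$, and smooth it into a diffeomorphism with almost the same displacement bound. The tools are classical: Strassen's duality argument [18], the dynamic formulation of transport and its mollification [3, 1], and Moser's method [15]. Related links between neighborhood inequalities, bounded transport, and vector fields appear in [17].

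Section 2 introduces the models and the distortion $\Lambda_\varepsilon$. Section 3 proves the formula and the rates. Sections 4 and 5 treat convolutional flows and networks of finite depth. Section 6 discusses limitations, and Appendix A proves a technical lemma.

## 2. Neural flows with a finite budget

Throughout, $D\ge2$ and $\|\cdot\|$ is any norm on $\mathbb R^D$. We write $\mathbb B(y,r)$ for closed balls, $|A|$ for Lebesgue measure, $V=|\mathbb B(0,1)|$, and $A^\varepsilon=A+\mathbb B(0,\varepsilon)$. The uniform norm on a set $A$ is $\|\cdot\|_A$.

A diffeomorphism always means a $C^\infty$ diffeomorphism of $\mathbb R^D$ onto itself. The Jacobian determinant of $G$ is $J_G$, and $\mathrm{Diff}^+$ is the set of diffeomorphisms with $J_G>0$. Mollifiers are smooth, nonnegative, and compactly supported, with integral one.

### 2.1. Neural flow models

Let $\psi:\mathbb R^D\to\mathbb R^D$ be globally Lipschitz, and assume
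$$
\kappa:=\operatorname*{ess\,sup}\operatorname{div}\psi-\operatorname*{ess\,inf}\operatorname{div}\psi>0 .
$$
If $\psi$ applies a nonaffine scalar activation to each coordinate, then $\kappa=D\kappa_0$, where $\kappa_0$ is the essential oscillation of the derivative of that activation. For the Leaky ReLU $\sigma_a(s)=\max(s,0)+a\min(s,0)$, we have $\kappa_0=|1-a|$.

**Definition 2.1.** Let $\tau>0$. The parameters below are piecewise constant, and the final time $T$ is free.

The class $\mathbf F^s_\tau$ with **separation structure** consists of the maps $z(0)\mapsto z(T)$ of
$$
\dot z=W_tz+b_t+\alpha_t\psi(z),\qquad \int_0^T|\alpha_t|\,dt\le\tau. \tag{2.1}
$$
For $\psi=\sigma_a$ with $a\ne1$, the class $\mathbf F^c_\tau$ with **composition structure** consists of the maps $z(0)\mapsto\lambda z(T)+v$, where $\lambda>0$, $v\in\mathbb R^D$, and
$$
\dot z=\sigma_a(W_tz+b_t),\qquad \frac1D\int_0^T\sum_{i=1}^D|(W_t)_{ii}|\,dt\le\tau. \tag{2.2}
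$$

When $\alpha_t\equiv1$, the budget in (2.1) is the time horizon. In (2.2), it is the accumulated mean strength of the self-connections. We include the shift $v$ because, for $a\le0$, no coordinate of (2.2) can decrease.

Let $\mathbf F_\tau$ denote either class. With linear input and output maps as in [8], the best error is
$$
E_\tau(F)=\inf\big\{\|F-R\circ G\circ P\|_\Omega:\ G\in\mathbf F_\tau,\ P,R\in\mathbb R^{D\times D}\big\}.
$$

### 2.2. Targets and their distortion

Let $\Omega\subset\mathbb R^D$ be a nonempty compact set that is the closure of its interior and has connected complement. Cubes and balls are examples. Let $\mathcal H(\Omega)$ be the closure of $\mathrm{Diff}^+$ in $C(\Omega,\mathbb R^D)$. By [7, Theorem 2.7], these are exactly the targets approximated by the flow maps (2.1) with unlimited budget. They may collapse open sets to points.

For $F\in C(\Omega,\mathbb R^D)$ and $\varepsilon\ge0$, put
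$$
\mu_F(B)=|\{x\in\Omega:F(x)\in B\}|,\qquad
U_\varepsilon(F)=\{y\in F(\Omega):\operatorname{dist}(y,F(\partial\Omega))>\varepsilon\}.
$$

**Definition 2.2.** Let $p_\varepsilon(F)$ and $q_\varepsilon(F)$ be the least nonnegative constants, or $\infty$ if there are none, such that
$$
\begin{aligned}
\mu_F(B)&\le p_\varepsilon(F)\,|B^\varepsilon| &&\text{for all compact }B\subset\mathbb R^D,\\
|B|&\le q_\varepsilon(F)\,\mu_F(B^\varepsilon)&&\text{for all compact }B\subset U_\varepsilon(F).
\end{aligned}
$$
For $\varepsilon>0$, the **distortion of $F$ at scale $\varepsilon$** is $\Lambda_\varepsilon(F)=p_\varepsilon(F)q_\varepsilon(F)$. For $K>1$, set
$$
e(F,K)=\inf\{\varepsilon>0:\Lambda_\varepsilon(F)\le K\}.
$$

Thus $p_\varepsilon$ measures compression and $q_\varepsilon$ measures expansion, each with a tolerance $\varepsilon$ in the output. We also use
$$
m_F(r)=\sup_y\mu_F(\mathbb B(y,r)),\qquad
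\omega_F(h)=\sup_{x,x'\in\Omega,\ \|x-x'\|\le h}\|F(x)-F(x')\|.
$$

## 3. Best approximation errors and rates of neural flow models

### 3.1. The exact error

**Theorem 3.1.** *For both structures, every $F\in\mathcal H(\Omega)$, and every $\tau>0$,*
$$
E_\tau(F)=e(F,e^{\kappa\tau}). \tag{3.1}
$$
*The value is unchanged if we require $P=R=I$ and, in (2.1), $\alpha_t\equiv1$.*

The proof uses four lemmas. The first reduces the problem to one about the class
$$
\mathcal J_K=\{G\in\mathrm{Diff}^+:\ \sup J_G\le K\inf J_G\}.
$$

**Lemma 3.2.** *Under locally uniform convergence, $\mathbf F^s_\tau$, its subclass with $\alpha_t\equiv1$, and $\mathbf F^c_\tau$ each have the same closure as $\mathcal J_{e^{\kappa\tau}}$.*

*Proof.* See Appendix A. ∎

**Lemma 3.3.** *Let $F\in\mathcal H(\Omega)$ and $\delta>0$.*

1. *If $G\in C(\Omega,\mathbb R^D)$, $\|F-G\|_\Omega\le\delta$, and $\varepsilon\ge0$, then*
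$$
U_{\varepsilon+\delta}(F)\subset U_\varepsilon(G),\qquad p_{\varepsilon+\delta}(F)\le p_\varepsilon(G),\qquad q_{\varepsilon+\delta}(F)\le q_\varepsilon(G).
$$
2. *If $\varepsilon,h>0$ and $\omega_F(h)\le\varepsilon$, then*
$$
\frac{m_F(\varepsilon)}{V(2\varepsilon)^D}\le p_\varepsilon(F)\le\frac{m_F(\varepsilon)}{V\varepsilon^D},\qquad q_\varepsilon(F)\le(\varepsilon/h)^D .
$$
3. *For $\varepsilon>0$, we have $\Lambda_{\varepsilon+\delta}(F)\le\Lambda_\varepsilon(F)<\infty$. The first inequality is strict unless $\Lambda_\varepsilon(F)=0$.*

*Proof.* (1) Let $y=F(x)\in U_{\varepsilon+\delta}(F)$. Then $\operatorname{dist}(y,G(\partial\Omega))>\varepsilon$, so we need only show that $y\in G(\Omega)$. Choose $H\in\mathrm{Diff}^+$ such that $\eta=\|H-F\|_\Omega$ satisfies $\delta+2\eta<\operatorname{dist}(y,F(\partial\Omega))$. The ball $\mathbb B(y,\delta+\eta)$ contains $H(x)$ and misses $H(\partial\Omega)=\partial H(\Omega)$. Hence it lies in $H(\Omega)$. The map $w\mapsto y+w-G(H^{-1}(w))$ sends this ball into itself. By Brouwer's theorem it has a fixed point, which gives $y\in G(\Omega)$.

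The other two claims follow from
$$
\mu_F(B)\le\mu_G(B^\delta)\le p_\varepsilon(G)|B^{\varepsilon+\delta}|,\qquad
|B|\le q_\varepsilon(G)\mu_G(B^\varepsilon)\le q_\varepsilon(G)\mu_F(B^{\varepsilon+\delta}),
$$
where the second chain is for $B\subset U_{\varepsilon+\delta}(F)$.

(2) Testing with balls of radius $\varepsilon$ gives the lower bound for $p_\varepsilon$. The upper bound follows from Fubini's theorem:
$$
V\varepsilon^D\mu_F(B)\le\int_{B^\varepsilon}\mu_F(\mathbb B(y,\varepsilon))\,dy\le m_F(\varepsilon)|B^\varepsilon|.
$$
If $y=F(x)\in U_\varepsilon(F)$, then $\operatorname{dist}(x,\partial\Omega)>h$. Thus $\mathbb B(x,h)$ lies in $\Omega$ and is mapped into $\mathbb B(y,\varepsilon)$. For compact $B\subset U_\varepsilon(F)$, this gives
$$
Vh^D|B|\le\int_B\mu_F(\mathbb B(y,\varepsilon))\,dy\le V\varepsilon^D\mu_F(B^\varepsilon).
$$

(3) Parts (1) and (2) give monotonicity, finiteness, and $p_\varepsilon>0$. In the definition of $p_\varepsilon$, it suffices to test nonempty sets $B\subset Y:=F(\Omega)$. For these, the Brunn–Minkowski inequality gives
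$$
|B^{\varepsilon+\delta}|\ge|B^\varepsilon|+V\delta^D\ge\big(1+V\delta^D/|Y^\varepsilon|\big)|B^\varepsilon|.
$$
Hence $p_{\varepsilon+\delta}<p_\varepsilon$. ∎

The next lemma is a two-sided version of Strassen's theorem [18]. It produces one transport plan that respects both volume constraints.

**Lemma 3.4.** *Let $\mu$ be a finite measure on a compact set $Y\subset\mathbb R^D$, let $U\subset Y$ be Borel, and let $\varepsilon>0$ and $0<c\le c'$. Suppose that $\mu(B)\le c'|B^\varepsilon|$ for all compact $B$, and that $c|B|\le\mu(B^\varepsilon)$ for all compact $B\subset U$. Then there is a measure $\pi$ on $\{(x,y):x\in Y,\ \|x-y\|\le\varepsilon\}$ with first marginal $\mu$ and second marginal $\rho\,dy$, where $c\mathbf 1_U\le\rho\le c'$.*

*Proof.* Consider the measures on this set of pairs with first marginal $\mu$. Their second marginals form a convex, weak-$*$ compact set $\mathcal M$ of measures on $Y^\varepsilon$. The measures $\rho\,dy$ on $Y^\varepsilon$ with $c\mathbf 1_U\le\rho\le c'$ form another such set. If the two sets are disjoint, the Hahn–Banach theorem gives $\varphi\in C(Y^\varepsilon)$ with
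$$
\sup_{\nu\in\mathcal M}\int\varphi\,d\nu<c\int_U\varphi_+\,dy-c'\int_{Y^\varepsilon}\varphi_-\,dy. \tag{3.2}
$$
Put $\varphi^*(x)=\max_{\|u\|\le\varepsilon}\varphi(x+u)$ for $x\in Y$. The left side of (3.2) is at least $\int\varphi^*d\mu$. Indeed, we may move each $x$ by the best vector in an arbitrarily fine finite subset of $\mathbb B(0,\varepsilon)$.

Let $t>0$. If $B\subset U\cap\{\varphi\ge t\}$, then $B^\varepsilon\cap Y\subset\{\varphi^*\ge t\}$. Also $\{\varphi^*\le-t\}^\varepsilon\subset\{\varphi\le-t\}$. The hypotheses and inner regularity therefore give
$$
\mu(\varphi^*\ge t)\ge c\,|U\cap\{\varphi\ge t\}|,\qquad \mu(\varphi^*\le-t)\le c'\,|\{\varphi\le-t\}|.
$$
Integrating in $t$ and subtracting contradicts (3.2). ∎

We recall that every $G\in\mathrm{Diff}^+$ is joined to the identity by a smooth path in $\mathrm{Diff}^+$, which can be taken volume preserving if $G$ is. The maps $G(0)+t^{-1}(G(tx)-G(0))$ join $G$ to an affine map, and the groups $GL^+_D$ and $SL_D$ are connected. Cutting off the velocity of this path shows that $G$ agrees, on any given compact set, with a diffeomorphism equal to the identity outside a compact set.

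**Lemma 3.5.** *If $G\in\mathrm{Diff}^+$ and $\max_\Omega J_G<K\min_\Omega J_G$, then $G$ agrees on $\Omega$ with a member of $\mathcal J_K$.*

*Proof.* After multiplying $G$ by a constant, we may assume that $J_G(\Omega)\cup\{1\}$ lies in an interval $(m,Km)$. We may also assume that $G$ is the identity outside a compact set.

Take a smooth cutoff $0\le\zeta\le1$ that equals one near $\Omega$ and has compact support in $\{m<J_G<Km\}$. Put
$$
f=\zeta J_G+1-\zeta+\beta,
$$
where $\beta$ is smooth, has compact support disjoint from $\operatorname{supp}\zeta$, and makes $\int(f-J_G)=0$. By spreading $\beta$ over a large set, we make it so small that $m<f<Km$ everywhere.

A smooth function with integral zero and compact support in a connected open set is the divergence of a smooth field with compact support in that set [4, §5]. Hence $f-J_G=\operatorname{div}\xi$, with $\xi$ compactly supported in $\mathbb R^D\setminus\Omega$. The densities $f_t=(1-t)f+tJ_G$ satisfy $\partial_tf_t+\operatorname{div}\xi=0$. The time-one map $\Psi$ of the field $\xi/f_t$ therefore fixes $\Omega$ pointwise and satisfies $(J_G\circ\Psi)J_\Psi=f$. The map $G\circ\Psi$ is as required. ∎

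**Proof of Theorem 3.1.** Put $K=e^{\kappa\tau}$.

*Step 1: the lower bound.* Let $G$ be a diffeomorphism of either orientation with $m\le|J_G|\le Km$. A change of variables gives $p_0(G)\le1/m$ and $q_0(G)\le Km$. By Lemma 3.3(1), for $\delta>0$,
$$
\|F-G\|_\Omega\le\delta\quad\Longrightarrow\quad\Lambda_\delta(F)\le K. \tag{3.3}
$$
By Lemma 3.2 and the density of invertible matrices, every approximant in the definition of $E_\tau$ is a uniform limit on $\Omega$ of such diffeomorphisms. Hence $E_\tau(F)\ge e(F,K)$.

*Step 2: a transport plan.* Suppose that $\Lambda_{\varepsilon_0}(F)\le K$, and let $\delta>0$. By Lemmas 3.2 and 3.5, it suffices to find $G\in\mathrm{Diff}^+$ with
$$
\|F-G\|_\Omega\le\varepsilon_0+4\delta,\qquad \max_\Omega J_G<K\min_\Omega J_G. \tag{3.4}
$$
Choose $H\in\mathrm{Diff}^+$ with $\|H-F\|_\Omega\le\delta$, and put $\varepsilon=\varepsilon_0+2\delta$. Lemma 3.3 gives $\Lambda_\varepsilon(H)\le\Lambda_{\varepsilon_0+\delta}(F)<K$. Fix
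$$
\max\{1,\Lambda_\varepsilon(H)\}<K_1<K_2<K,\qquad c=p_\varepsilon(H)/K_1 .
$$
Write $Y=H(\Omega)$, $U=U_\varepsilon(H)$, and $\varrho=J_{H^{-1}}$, so that $\mu_H=\varrho\mathbf 1_Y\,dx$. Since $c\,q_\varepsilon(H)\le1$, Lemma 3.4 applies with $c'=K_1c$. It gives a plan $\pi$ that moves $\mu_H$ by at most $\varepsilon$ onto a density $\rho$ with $c\mathbf 1_U\le\rho\le K_1c$.

*Step 3: completing the plan.* Outside $U$, the density $\rho$ may be smaller than $c$. We supply the missing mass from outside $Y$. We also add a thin collar around $Y$, so that the smoothing in Step 4 is accurate up to $\partial Y$.

Choose finitely many points $w_i\notin Y$ such that every point of $\partial Y$ is within $\delta$ of one of them. Then choose $0<s<\delta$ so small that no $w_i$ lies in $Y^s$ and
$$
\int_{Y^s\setminus Y}\varrho\,dx\le(K_2-K_1)cV\delta^D .
$$
Let $\pi_1$ be the plan with first marginal $\varrho\mathbf 1_{Y^s\setminus Y}\,dx$ that spreads the mass at $x$ uniformly over $\mathbb B(x,\delta)$. Its second marginal has density at most $(K_2-K_1)c$.

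For $y\notin Y^s$, put $g(y)=y$. For $y\in Y^s$, let $g(y)$ be the nearest $w_i$, with ties broken by index. Let $\pi_2$ be the image of $(c-\rho)_+\,dy$ under $y\mapsto(g(y),y)$. Its first marginal gives no mass to $Y^s$. The density $(c-\rho)_+$ vanishes on $U$, and every point of $Y^s\setminus U$ is within $\varepsilon$ of $\partial Y$. Thus $\pi_2$ moves mass by at most $\varepsilon+\delta$.

The locally finite measure $\Pi=\pi+\pi_1+\pi_2$ now has three properties:

- Its first marginal equals $\varrho\,dx$ on $Y^s$.
- Its second marginal has density between $c$ and $K_2c$ on all of $\mathbb R^D$.
- It is carried by pairs with $\|x-y\|\le\varepsilon+\delta$, and $x=y$ outside a bounded set.

*Step 4: from the plan to a diffeomorphism.* For $0<r<s$, let $\chi_r$ be a mollifier supported in $\mathbb B(0,r)$. Define, for $0\le t\le1$,
$$
\rho_t(z)=r+\int\chi_r\big(z-x-t(y-x)\big)\,d\Pi,\qquad
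j_t(z)=\int(y-x)\,\chi_r\big(z-x-t(y-x)\big)\,d\Pi .
$$
Differentiation gives $\partial_t\rho_t+\operatorname{div}j_t=0$. The field $j_t/\rho_t$ is smooth and compactly supported, and its norm is at most $\varepsilon+\delta$. Its time-one map $\Phi\in\mathrm{Diff}^+$ therefore satisfies
$$
\|\Phi(z)-z\|\le\varepsilon+\delta,\qquad \rho_1(\Phi(z))J_\Phi(z)=\rho_0(z).
$$
Put $G=\Phi\circ H$. The first inequality in (3.4) holds. For $x\in\Omega$ and $z=H(x)$,
$$
J_G(x)=\frac{\rho_0(z)}{\varrho(z)}\cdot\frac1{\rho_1(\Phi(z))}.
$$
On $Y$ we have $\rho_0=r+\chi_r*\varrho$, so the first factor tends to one uniformly as $r\to0$. Moreover, $c\le\rho_1\le K_2c+r$ everywhere. Since $K_2<K$, the second inequality in (3.4) holds for small $r$. ∎

**Remark 3.6.** The width matters. For maps from $\mathbb R^{d_x}$ to $\mathbb R^{d_y}$ and width $D>\min(d_x,d_y)$, the closure of the model does not depend on $\tau$. To see this, let $f$ be smooth and bounded between positive constants. Then
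$$
\Theta[f](x)=\Big(\int_0^{x_1}f(s,x_2,\dots,x_D)\,ds,\ x_2,\dots,x_D\Big) \tag{3.5}
$$
is a diffeomorphism with Jacobian $f$. Let $G\in\mathcal J_K$. If $D>d_x$, choose coordinates in which the range of $P$ lies in $\{x_1=0\}$, and replace $G$ by $G\circ\Theta[J_G]^{-1}$. If $D>d_y$, arrange $Re_1=0$ and replace $G$ by $\Theta[J_{G^{-1}}]\circ G$. In both cases $R\circ G\circ P$ is unchanged and the new map preserves volume. Lemma 3.2 then applies with every $\tau>0$.

### 3.2. Sharp rates

**Theorem 3.7.** *Put $r_\Omega=(|\Omega|/V)^{1/D}$.*

1. *For all $F\in\mathcal H(\Omega)$ and $\tau>0$,*
$$
E_\tau(F)\le\omega_F\big(r_\Omega e^{-\kappa\tau/D}\big).
$$
2. *In the Euclidean norm, for every $\eta\in(0,1)$ there is a $1$-Lipschitz $F\in\mathcal H(\Omega)$ with $E_\tau(F)\ge(1-\eta)r_\Omega e^{-\kappa\tau/D}$ for all large $\tau$.*
3. *Let $F\in\mathcal H(\Omega)$ be Lipschitz with $F(\Omega)\ne F(\partial\Omega)$, and let $0\le s<D$. Then*
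$$
E_\tau(F)=O\big(e^{-\kappa\tau/(D-s)}\big)\ \text{ as }\tau\to\infty
\quad\Longleftrightarrow\quad m_F(r)=O(r^s)\ \text{ as }r\to0 .
$$

The rate for a Lipschitz target is thus determined by the Frostman exponent of its output distribution. In the excluded case $F(\Omega)=F(\partial\Omega)$, we have $q_\varepsilon=0$, and the error vanishes for every $\tau$.

*Proof.* (1) Put $h=r_\Omega e^{-\kappa\tau/D}$. For $\varepsilon>\omega_F(h)$, Lemma 3.3(2) and $m_F\le|\Omega|$ give $\Lambda_\varepsilon(F)\le|\Omega|/(Vh^D)=e^{\kappa\tau}$. Apply (3.1).

(2) Write $x=(x_1,x')$. Let $F$ be the nearest-point projection onto the cone
$$
C=x^0+\{x:\|x'\|\le\theta x_1\},\qquad x^0\in\operatorname{int}\Omega,\quad\theta>0.
$$
It is $1$-Lipschitz and is the gradient of a convex function. The maps $\chi_r*F+r\,\mathrm{id}$ are gradients of smooth, uniformly convex functions, so they lie in $\mathrm{Diff}^+$. Hence $F\in\mathcal H(\Omega)$.

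The preimage of the vertex is $x^0+\{x_1\le-\theta\|x'\|\}$. Take the first coordinate of $x^0$ close to its maximum on $\Omega$, and then take $\theta$ small. This gives $\mu_F(\{x^0\})\ge(1-\eta)|\Omega|$, and so $p_\varepsilon\ge(1-\eta)(r_\Omega/\varepsilon)^D$.

Fix a ball $B\subset\operatorname{int}C\cap\operatorname{int}\Omega$. The map $F$ fixes $C$ and sends its complement into $\partial C$. For small $\varepsilon$, we therefore have $B\subset U_\varepsilon(F)$ and $\mu_F(B^\varepsilon)=|B^\varepsilon|$, whence $q_\varepsilon\ge1-\eta$. Since $D\ge2$, it follows that $\Lambda_\varepsilon\ge((1-\eta)r_\Omega/\varepsilon)^D$ for small $\varepsilon$. Apply (3.1).

(3) Lemma 3.3(2) gives $q_\varepsilon\le\operatorname{Lip}(F)^D$. Choose $\delta>0$ and $y\in U_{2\delta}(F)$. Lemma 3.3(1), applied to $G=F+u$ with $\|u\|\le\delta$, shows that $\mathbb B(y,\delta)\subset U_\delta(F)$. Thus $q_\varepsilon\ge V\delta^D/|\Omega|$ for $\varepsilon\le\delta$.

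By Lemma 3.3(2), $\Lambda_\varepsilon$ is therefore comparable to $m_F(\varepsilon)\varepsilon^{-D}$ as $\varepsilon\to0$. By (3.1) and monotonicity, the stated decay of $E_\tau$ is equivalent to $\Lambda_\varepsilon=O(\varepsilon^{s-D})$. ∎

**Example 3.8.** Let $\Omega=[-1,1]^D$ with the maximum norm, and let $F=\sigma_0$ be the coordinatewise ReLU. Then
$$
e(\sigma_0,K)=\frac1{2(1+K^{1/D})}. \tag{3.6}
$$
Indeed, let $\varepsilon<1/2$. Testing with $B=\{0\}$ gives $p_\varepsilon\ge(2\varepsilon)^{-D}$. Testing with cubes that exhaust $(\varepsilon,1-\varepsilon)^D$ gives $q_\varepsilon\ge(1-2\varepsilon)^D$. This proves the lower bound.

If $\varepsilon$ is the right side of (3.6), the coordinatewise map $\varepsilon+(1-2\varepsilon)\sigma_{K^{-1/D}}$ has error $\varepsilon$. Its mollifications belong to $\mathcal J_K$, so (3.3) gives the upper bound.

## 4. Application I: Best approximation errors of convolutional neural flows

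Consider images with $k$ channels on an $n\times n$ grid, where $n\ge2$, so that $D=kn^2$. Restrict $W_t$ in (2.1) to zero-padded convolutions with a fixed odd kernel size of at least $3\times3$. Restrict $b_t$ to be constant in each channel. Let $\psi$ be a nonaffine Lipschitz activation applied entrywise. This model is universal by [7, Theorem 4.2]. We show that the restriction causes no loss of accuracy at any budget.

**Theorem 4.1.** *Theorems 3.1 and 3.7 hold for this convolutional model. In particular, on $\Omega=[-1,1]^{k\times n\times n}$ with the maximum norm,*
$$
\frac1{2(1+e^{\kappa_0\tau})}\le\sup_{F\in\mathcal H(\Omega),\ \operatorname{Lip}(F)\le1}E_\tau(F)\le e^{-\kappa_0\tau}
$$
*for all $k\ge1$, $n\ge2$, and $\tau>0$.*

*Proof.* We need Lemma 3.2 for the restricted class. Conditions (A1), (A3), and (A4) of Appendix A hold as before. For (A2), it suffices to show that the admissible affine fields generate the full affine Lie algebra. By the Chow–Rashevskii theorem, their flows then generate all affine maps of positive determinant. We include the algebra for completeness.

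Write $M_l$ for the real $l\times l$ matrices, and let $S\in M_n$ be the truncated shift. Let $\mathfrak L\subset M_n\otimes M_{nk}$ be the Lie algebra generated by the convolutions
$$
A\otimes B\otimes M,\qquad A,B\in\{I,S,S^\top\},\quad M\in M_k.
$$
The matrices $S,S^\top$ generate $M_n$ as an associative algebra. The Lie algebra $\mathfrak s$ that they generate is traceless and closed under transposition. An element of $\mathfrak s$ that is Frobenius-orthogonal to $[\mathfrak s,\mathfrak s]$ therefore commutes with $\mathfrak s$, so it is scalar and hence zero. Thus $[\mathfrak s,\mathfrak s]=\mathfrak s$.

Let $\mathcal B=\{X:\mathfrak s\otimes X\subset\mathfrak L\}$. The identity
$$
[A\otimes X,A'\otimes X]=[A,A']\otimes X^2 \tag{4.1}
$$
shows that the linear space $\mathcal B$ is closed under squares, and hence under anticommutators. Each $X=B\otimes M$ belongs to $\mathcal B$, as we see by bracketing $S\otimes X$ and $S^\top\otimes X$ repeatedly with $S\otimes I$ and $S^\top\otimes I$. Since $I\otimes X\in\mathfrak L$, the space $\mathcal B$ is also closed under commutators with these $X$, and therefore under multiplication by them. Hence $\mathcal B=M_{nk}$.

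Now exchange the two factors and repeat the argument, with $\mathfrak{sl}_{nk}$ in place of $\mathfrak s$ and with generators $S,S^\top$. It gives $M_n\otimes\mathfrak{sl}_{nk}\subset\mathfrak L$. Taking a traceless $X$ with $\operatorname{tr}X^2\ne0$ in (4.1) gives $\mathfrak{sl}_n\otimes I\subset\mathfrak L$. As $I\in\mathfrak L$, we conclude that $\mathfrak L=M_D$. Brackets with one nonzero bias give all constant fields.

The displayed bounds follow from (3.6) and Theorem 3.7(1), since $r_\Omega=1$. ∎

## 5. Application II: Best approximation errors of networks with finite depth

The splitting scheme in [8, Theorem 6.1] produces plain networks
$$
z^0=Px,\qquad z^\ell=\sigma_\gamma(W^\ell z^{\ell-1}+b^\ell)\quad(\ell=1,\dots,L),\qquad x\mapsto Rz^L, \tag{5.1}
$$
whose slope $\gamma$ tends to one as the step size decreases. Let $E_{L,\gamma}(F)$ be the best uniform error over all networks (5.1) with $D\times D$ matrices.

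**Theorem 5.1.** *Let $F\in\mathcal H(\Omega)$. For all $L\ge1$ and $0<\gamma<1$,*
$$
E_{L,\gamma}(F)\ge e(F,\gamma^{-DL}).
$$
*If $\gamma_L\in(0,1)$ and $\gamma_L^L\to e^{-\tau}$ with $0<\tau<\infty$, then $E_{L,\gamma_L}(F)\to e(F,e^{D\tau})$.*

*Proof.* Perturb the matrices to be invertible and mollify $\sigma_\gamma$. The mollified activation has derivative in $[\gamma,1]$. The network becomes a diffeomorphism with $\sup|J|\le\gamma^{-DL}\inf|J|$, so (3.3) gives the first claim.

Likewise, if $E_{L,\gamma_L}(F)<\varepsilon$ for infinitely many $L$, then (3.3) gives $\Lambda_\varepsilon(F)\le e^{D\tau}$. The lower limit is therefore at least $e(F,e^{D\tau})$.

For the upper limit, let $\delta>0$ and take $\psi=\sigma_0$, so that $\kappa=D$. Theorem 3.1 gives a flow with $\alpha_t\equiv1$, $T\le\tau$, and error less than $e(F,e^{D\tau})+\delta$. Shortening it slightly, we may assume $T<\tau$.

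Put $\gamma=\gamma_L$ and $\Delta t=1-\gamma$, so that $L\Delta t\to\tau$. The splitting step of [8] is
$$
z\mapsto\sigma_\gamma\big(\gamma^{-1}(z+\Delta t(W_tz+b_t))\big)=z+\Delta t\,(W_tz+b_t+\sigma_0(z))+O(\Delta t^2),
$$
uniformly on bounded sets. Each of the finitely many switches contributes an additional error $O(\Delta t)$. By the discrete Gronwall inequality, $\lfloor T/\Delta t\rfloor$ such layers converge to the flow uniformly on $\Omega$.

For large $L$, this uses fewer than $L$ layers. Place the spare layers first. They translate $\Omega$ into the positive orthant and then act as the identity, and the next bias removes the translation. ∎

For example, on the cube with the maximum norm, (3.6) shows that every network (5.1) has error at least $\gamma^L/(2+2\gamma^L)$ for the ReLU, however large its weights are.

## 6. Conclusions

At width equal to the data dimension, two volume inequalities determine the best uniform error of a neural flow at every budget. The formula covers both structures of [8], as well as convolutional flows with separation structure, and the activation enters only through $\kappa$. It gives a Jackson inequality with optimal constant and characterizes the Lipschitz targets with a given exponential rate. It also gives the limiting error of plain networks whose slope tends to one.

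Several questions remain. Our upper bounds do not limit the number of switches or the parameters outside the budgets (2.1) and (2.2). Such limits would leave the lower bound valid, but could increase the error. We also do not treat domains with holes, where Lemma 3.5 does not apply, or targets outside $\mathcal H(\Omega)$. Finally, the state spaces here are finite dimensional. Since the bounds in Theorem 4.1 do not depend on the grid, it is natural to ask for a corresponding formula for neural flow operators on spaces of continuous functions.

## Appendix A. Proof of Lemma 3.2

We follow the method of enlarging a control family used in [6, 7, 14], while keeping track of the budget. The decomposition of divergence-free fields into shears goes back to [2]. Rearrangements of small cubes appear in [5], and a factorization with a compressible part acting on one coordinate appears in [12].

**1. Four properties of the models.** Let $\mathcal S_\tau$ be the closure of the class under consideration. Call a map *free* if it lies in $\mathcal S_\tau$ for every $\tau>0$. We use only the following facts.

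- **(A1)** $\mathcal S_\tau$ increases with $\tau$, and $\mathcal S_\tau\circ\mathcal S_{\tau'}\subset\mathcal S_{\tau+\tau'}$.
- **(A2)** Affine maps with positive determinant are free.
- **(A3)** The time-$\tau$ flow of $\psi$ lies in $\mathcal S_\tau$.
- **(A4)** $\mathcal S_\tau$ is contained in the closure of $\mathcal J_{e^{\kappa\tau}}$.

For the separation structure, (A1) follows by concatenation, and (A3) is immediate. Running $\lambda(Wz+b)+\psi(z)$ for time $1/\lambda$, with $\lambda\to\infty$, shows that affine flows are free. They generate the maps in (A2).

For the composition structure, the substitution $z=\lambda\tilde z+v$ changes only the bias in (2.2), which gives (A1). Taking $W=I$ and $b=0$ gives (A3). For $i\ne j$, the maps $x\mapsto x+(\sigma_a(sx_j+M)-M)e_i$ have budget zero. As $M\to\infty$, they tend to the elementary shears, which generate $SL_D$. Together with $\lambda$ and $v$, these give (A2).

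For (A4), mollify the activation. The resulting flows are diffeomorphisms, and they converge locally uniformly by Gronwall's inequality. At time $t$, the divergence of the mollified field has oscillation at most $\kappa|\alpha_t|$ in (2.1), and at most $|1-a|\sum_i|(W_t)_{ii}|$ in (2.2). By Liouville's formula, the log-Jacobian of the flow has oscillation at most $\kappa\tau$.

It remains to deduce $\mathcal J_{e^{\kappa\tau}}\subset\mathcal S_\tau$ from (A1)–(A3).

**2. Rates of vector fields.** Say that a continuous field $u$ *has rate* $r\ge0$ if, for every compact $C$, every $\eta>0$, and all sufficiently small $s>0$, there is $G\in\mathcal S_{s(r+\eta)}$ with
$$
\|G-\mathrm{id}-su\|_C\le\eta s .
$$
Affine fields have rate $0$, and $\psi$ has rate $1$. We need four rules.

**(R1)** If $u_i$ has rate $r_i$ and $\lambda_i\ge0$, then $\lambda_1u_1+\lambda_2u_2$ has rate $\lambda_1r_1+\lambda_2r_2$. This follows by rescaling $s$, composing the two maps, and using uniform continuity near $C$.

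**(R2)** If $u_n$ has rate $r_n$, $r_n\to r$, and $u_n\to u$ locally uniformly, then $u$ has rate $r$. This follows from the definition.

**(R3)** If $g$ is a diffeomorphism and $g,g^{-1}$ are free, then $g^*u=(g')^{-1}(u\circ g)$ has the same rate as $u$. Apply Taylor's formula to $g^{-1}\circ G\circ g$. In particular, translation preserves rates. By (R1) and (R2), so does mollification.

**(R4)** Let $G_t$, $0\le t\le1$, be a smooth path of diffeomorphisms with $G_0=\mathrm{id}$. If all velocities $u_t=\partial_tG_t\circ G_t^{-1}$ have rate $r$, then $G_1\in\mathcal S_{r'}$ for every $r'>r$.

To prove (R4), fix a compact set $C$ and a compact neighborhood $C'$ of its trajectories. Finitely many of the fields $u_t$ approximate all of them to within $\eta$ on $C'$. For $s=1/N$ small, we can therefore choose, for each $0\le i<N$, a map in $\mathcal S_{s(r+\eta)}$ within $2\eta s$ of $\mathrm{id}+su_{is}$ on $C'$. Their composition lies in $\mathcal S_{r+\eta}$ and is a perturbed Euler scheme. The discrete Gronwall inequality bounds its error at every step by $O(\eta+s)$, which also keeps the iterates in $C'$. Let $\eta,s\to0$.

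**3. Shear fields have rate zero.** We first find $x^0,w,\ell$ with $\ell\cdot w=0$ such that $s\mapsto\ell\cdot\psi(x^0+sw)$ is not affine. Suppose there are none. For fixed $h$, the field $\Delta=\psi(\cdot+h)-\psi$ is bounded. Each function $\ell\cdot\Delta(x^0+sw)$ with $\ell\cdot w=0$ is then affine and bounded, hence constant. So $\Delta(y)-\Delta(x)$ is always a multiple of $y-x$.

Given $\ell$, choose $w\ne0$ orthogonal to it. Then $\Delta(nw)-\Delta(x)=\lambda_n(nw-x)$ with $\lambda_n\to0$. Thus $\ell\cdot\Delta(x)=\lim_n\ell\cdot\Delta(nw)$ is independent of $x$. Every $\Delta$ is therefore constant and $\psi$ is affine, contradicting $\kappa>0$.

Conjugating by a rigid motion, we obtain a Lipschitz field $\tilde\psi$ of rate $1$ such that $g(s)=\tilde\psi_1(se_2)$ is not affine. With $A=\operatorname{diag}(\delta^2,1,\delta,\dots,\delta)$, the field $\delta^2A^{-1}\tilde\psi(Ax)$ has rate $\delta^2$. It tends to $g(x_2)e_1$ as $\delta\to0$.

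Let $\mathcal K$ be the set of $f\in C(\mathbb R)$ for which $f(x_2)e_1$ has rate $0$. This is a closed convex cone containing $g$ and all affine functions. Conjugation by $x\mapsto(x_1/\lambda,\lambda x_2+c,x_3,\dots,x_D)$ shows that
$$
f\in\mathcal K\quad\Longrightarrow\quad \operatorname{sgn}(\lambda)f(\lambda\,\cdot+c)\in\mathcal K\qquad(\lambda\ne0).
$$
Choose a mollifier $\chi$ such that $f=\chi*g\in\mathcal K$ is not affine, and choose $c$ with $f''(c)\ne0$. As $\lambda\to0^\pm$,
$$
\operatorname{sgn}(\lambda)\lambda^{-2}\big(f(c+\lambda s)-f(c)-\lambda f'(c)s\big)\to\pm\tfrac12f''(c)s^2 .
$$
Hence $\mathcal K$ contains all quadratic polynomials.

Take a nonnegative $\beta\in C_c^\infty(\mathbb R)$ with $\beta\ge\max\chi$ near zero, and put $\beta_n=\beta(\cdot/n)$. For large $n$ we have $\beta_n\ge\chi$, so $\beta_n*g-f\in\mathcal K$. Moreover, $(\beta_n*g)'''=\beta_n''*g'=O(1/n)$ uniformly. Subtracting the quadratic Taylor polynomial of $\beta_n*g$ at zero and passing to the limit gives $-f\in\mathcal K$.

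Thus $\mathcal K$ contains the linear span of the functions $f(\lambda\,\cdot+c)$. For a continuous nonpolynomial $f$, this span is dense in $C(\mathbb R)$ under locally uniform convergence [13]. Our $f$ is Lipschitz and nonaffine, so $\mathcal K=C(\mathbb R)$. By (R3), every continuous field $\varphi(\ell\cdot x)w$ with $\ell\cdot w=0$ has rate $0$.

**4. Maps with constant positive Jacobian are free.** By the Poincaré lemma, a smooth divergence-free field has the form
$$
\sum_{i<j}\big(\partial_jA_{ij}\,e_i-\partial_iA_{ij}\,e_j\big)
$$
with smooth $A_{ij}$. On any cube, approximate the $A_{ij}$ in $C^1$ by trigonometric polynomials. A term with frequency $\ell$ contributes a shear in the direction $\ell_je_i-\ell_ie_j$. Hence every smooth divergence-free field has rate $0$.

By (R4) and the path described before Lemma 3.5, every diffeomorphism with Jacobian one is free. By (A2), so is every diffeomorphism with constant positive Jacobian.

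**5. A smooth field whose divergence has oscillation less than $\kappa$ has rate one.** Let $u$ be such a field. After adding a multiple of $x$, the values of $f=\operatorname{div}u$ lie in a compact interval $I_0$ strictly between the essential bounds of $\operatorname{div}\psi$. A sufficiently fine mollification $\hat\psi$ of $\psi$ has rate $1$, and $h=\operatorname{div}\hat\psi$ takes values on both sides of $I_0$. After an affine conjugation, we may assume $h(0)<\min I_0$ and $h(e_2)>\max I_0$.

For $n\ge2$, consider the disjoint cubes
$$
Q_\nu=n^{-1}\big(\nu+[0,1-1/n]^D\big),\qquad \nu\in\{-n^2,\dots,n^2\}^D.
$$
Choose $\theta_\nu\in[0,1]$ with $h(\theta_\nu e_2)=f(\nu/n)$. Let $S_1(x)=x+\varphi(x_2,\dots,x_D)e_1$, where $\varphi$ is smooth and takes widely spaced constant values on the different columns of cubes. The sets $S_1(Q_\nu)$ then have disjoint projections on the first axis.

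For $\delta>0$, let $S_2(x)=x+\theta(x_1)e_2$, where $\theta$ is smooth and equals $\theta_\nu$ on the projection of $\delta S_1(Q_\nu)$. The map $g_n=S_2\circ(\delta S_1)$ has constant positive Jacobian and sends $Q_\nu$ to within $O(\delta)$ of $\theta_\nu e_2$. Choose $\delta$ so small that $|h\circ g_n-f(\nu/n)|\le1/n$ on every $Q_\nu$. Since $h$ and $f$ are bounded, $h\circ g_n\to f$ in $L^1_{\rm loc}$.

By Part 4 and (R3), the field $g_n^*\hat\psi$ has rate $1$. Its divergence is $h\circ g_n$, because $J_{g_n}$ is constant. Mollifying and taking a diagonal sequence gives smooth fields $u_n$ of rate $1$ whose divergences $f_n$ converge to $f$ locally uniformly.

Put $X[f]=e_1\int_0^{x_1}f(s,x_2,\dots,x_D)\,ds$. The fields $X[f_n]-u_n$ and $u-X[f]$ are divergence free, and $X[f_n]\to X[f]$ locally uniformly. By Part 4, (R1), and (R2), the field $u$ has rate $1$.

**6. Conclusion.** Let $G\in\mathcal J_{e^{\kappa\tau}}$, and put $\Theta_t=\Theta[J_G^{\,t}]$ as in (3.5). Then $\Theta_0=\mathrm{id}$. By Liouville's formula, the velocity of this path has divergence $(\log J_G)\circ\Theta_t^{-1}$, whose oscillation is at most $\kappa\tau$.

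Fix $0<\theta<1$. By Part 5 and (R1), the velocities of $t\mapsto\Theta_{\theta t}$ have rate $r$ for every $r>\theta\tau$. By (R4), $\Theta_\theta\in\mathcal S_{\tau'}$ for some $\tau'<\tau$. The map $G\circ\Theta_1^{-1}$ has Jacobian one and is free. Therefore $G\circ\Theta_1^{-1}\circ\Theta_\theta\in\mathcal S_\tau$. Letting $\theta\to1$ gives $G\in\mathcal S_\tau$. ∎
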